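\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CI}{\mathbf{CI}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} (#2)\ }
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1}\ }
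\newcommand{\done}{\hfill$\square$}

\title{Must Dependence-Ignorant Inference Be Randomized?\\ A Fourth-Order Threshold for Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injected noise yields asymptotically exact confidence intervals for a regression discontinuity design (RDD) when the errors are only known to have summable covariances. We ask whether a function of the data alone can do the same. Without strict stationarity it cannot, however many cumulants are assumed summable. When only covariances are restricted, the coverage event of every exact interval is in fact asymptotically independent of the sample. With strict stationarity the answer changes at order four. We prove by a Borsuk--Ulam argument that every non-randomized interval with continuous endpoints has coverage close to zero or one under some bounded, strictly stationary white noise. Vanishing third cumulants do not restore exactness. If fourth cumulants are summable as well, no randomization is needed. One keeps the observations whose distance from the cutoff is divisible by a prime from an explicit list, and computes the textbook interval for independent data. This interval is asymptotically exact, and it shrinks at the minimax rate up to a factor that may diverge arbitrarily slowly. The proof rests on a central limit theorem along a single deterministic subsample that serves all such processes, including those for which the ordinary central limit theorem fails.
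\end{abstract}

\section{Introduction}\label{sec1}

When a policy starts on a known date, the running variable of the resulting regression discontinuity design (RDD) is time, and the errors are serially dependent \citep{HR}. The standard intervals of \citet{CCT} and \citet{AK} are derived for independent observations. The usual corrections, such as those of \citet{Andrews} for time series and \citet{NOR} for clusters, need both a central limit theorem and a consistent variance estimator.

\citet{Yuan} does without either. Let $\hat\theta$ be a bias-corrected estimator of the jump $\theta(f)$ from $T$ observations, and let $S$ be the smoothness of the regression function $f$. Summable covariances make the estimation error $O_\P(T^{-S/(2S+1)})$. Yuan's \emph{validity recovery} reports an interval of the form
\begin{equation}\label{eq:yuan}
\big[\hat\theta-s_TZ\pm c_Ts_T\big],\qquad s_T\asymp\sqrt{l_T}\,T^{-S/(2S+1)},\qquad c_T\to z_{1-\alpha/2},
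\end{equation}
where $l_T\to\infty$ and $Z$ is a standard normal variable drawn by the analyst. The term $s_TZ$ dominates the estimation error, so the coverage tends to $1-\alpha$. The resampled statistics of \citet{Song} and \citet{Leung} work on the same principle, as does the random weighting of \citet{HLMH}. A Gaussian-noise test for the mean appears in \citet[Remark 1]{Leung}, where it is credited to E.~Auerbach.

With any of these methods, two analysts who hold the same data may disagree. Yuan reduces this variability by averaging several draws, but the limiting coverage is then no longer $1-\alpha$. It is natural to ask whether the random seed belongs to the construction or to the problem. The sample contains plenty of randomness, and one might hope to calibrate the interval with some of it. We are not aware of earlier work on this question.

\begin{definition}[Non-randomized, continuous and exact intervals]\label{def}
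An interval $\CI_T$ is a closed interval whose endpoints are Borel functions of the data $Y\in\R^T$ and of an independent random seed. It is \emph{non-randomized} if the endpoints depend on $Y$ alone, and \emph{continuous} if they are moreover continuous in $Y$. Given a class $\cF$ of regression functions, it is \emph{exact} on a class of error arrays if, for every array in that class,
\[
\sup_{f\in\cF}\big|\P(\theta(f)\in\CI_T)-(1-\alpha)\big|\to0 .
\]
\end{definition}

Wald intervals with deterministic bandwidths are continuous, whether they use a kernel long-run variance estimator, clustering or self-normalization. We have three goals.
\begin{enumerate}[label=\textbf{G\arabic*},ref=G\arabic*]
\item\label{G1} \textbf{(Necessity)} Determine how much of the calibration must come from the seed when only cumulants of the errors are restricted.
\item\label{G2} \textbf{(Threshold)} Determine how many summable cumulants make the seed unnecessary when the errors are also strictly stationary.
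\item\label{G3} \textbf{(Construction)} At that threshold, give an explicit non-randomized interval that ignores the dependence, is exact, and shrinks as fast as \eqref{eq:yuan}.
\end{enumerate}
The answers, for $\alpha<1/2$, are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Cumulants summable & Stationarity not assumed & Strictly stationary rows\\
\midrule
up to order $2$ or $3$ & no exact non-randomized interval & no exact continuous interval\\
up to order $k\ge4$ & no exact non-randomized interval & an exact continuous interval\\
\bottomrule
\end{tabular}
\end{center}
The negative entries hold for intervals of any length, including intervals that try to model the dependence. As in Yuan's fixed-design theory, the errors form triangular arrays. The results are therefore statements about uniformity over error laws.

Section \ref{sec2} treats \ref{G1}. Our two main results are the zero--one law of Section \ref{sec3} (Theorem \ref{th:01}) and the central limit theorem of Section \ref{sec4} (Theorem \ref{th:clt}). Together they settle \ref{G2} for continuous intervals, and the second gives \ref{G3}. All proofs are in the appendices.

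\section{Necessity of Randomization without Stationarity}\label{sec2}

\subsection{Model setups and assumptions}\label{sec2.1}

Time is counted from the cutoff. For integers $-T/2<t\le T/2$ we observe
\[
Y_{tT}=f(t/T)+\eps_{tT},\qquad f(x)=f_-(x)\1[x\le0]+f_+(x)\1[x>0],
\]
and the target is $\theta(f)=f_+(0+)-f_-(0-)$. We use Yuan's smoothness class. Fix an integer $S\ge1$, constants $x_0,M>0$ and a function $\rho\ge0$ with $\rho(0+)=0$. The class $\cF$ consists of all $f$ with
\[
\Big|f_\pm(x+u)-\sum_{s=0}^S\frac{f_\pm^{(s)}(x)}{s!}u^s\Big|\le M|u|^S\rho(|u|)\qquad\text{for }0<|x|\le x_0,\ |u|\le x_0 .
\]
We usually drop the subscript $T$ and write $\eps\in\R^T$ for a row of errors. The norm $\|\cdot\|$ is Euclidean.

\begin{assumption}[Summable cumulants up to order $k\ge2$]\label{as}
There are constants $\sigma,c,B\in(0,\infty)$, not depending on $t$ or $T$, for which the following hold.
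\begin{itemize}
\item[\rm A1] $\E\eps_t=0$, $\E\eps_t^2=\sigma^2$ and $\E|\eps_t|^k<\infty$.
\item[\rm A2] $\sum_{t_2,\dots,t_j}|\operatorname{cum}(\eps_{t_1},\dots,\eps_{t_j})|\le B$ for every $t_1$ and every $2\le j\le k$.
\item[\rm A3] $\P(\|\eps\|^2\ge cT)\to1$.
\end{itemize}
\end{assumption}
Let $\cA_k$ be the class of arrays satisfying Assumption \ref{as}. Let $\cS_k\subset\cA_k$ consist of the arrays in which each row is a segment of a strictly stationary sequence. That sequence may depend on $T$. The case $j=2$ of A2 bounds the operator norm of the covariance matrix by $B$. The case $j=4$ is the usual cumulant condition for long-run variance estimation \citep{Andrews}. Condition A3 excludes counterexamples in which the errors simply vanish with high probability.

\begin{remark}[Relation to Yuan's conditions]\label{rem:yuan}\rm
Every array in $\cA_2$ satisfies Yuan's dependence condition D2 and non-degeneracy condition D3; see Appendix \ref{appA}. By \citet[Theorem 1]{Yuan}, which is stated for $S\ge3$, the randomized interval \eqref{eq:yuan} is therefore exact on $\cA_2$, the largest class considered here. None of our proofs uses this fact.
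\end{remark}

\subsection{The seed decides coverage}

For \eqref{eq:yuan}, the conditional coverage given the data tends to $1-\alpha$. Our first result says that every exact interval behaves in this way.

\begin{theorem}[Coverage is asymptotically independent of the data]\label{th:seed}
Let $\alpha\in(0,1)$ and let $\CI_T$ be exact on $\cA_2$. Then, for every array in $\cA_2$,
\[
\sup_{f\in\cF}\E\Big[\big\{\P(\theta(f)\in\CI_T\mid Y)-(1-\alpha)\big\}^2\Big]\to0 .
\]
\end{theorem}

The conclusion applies even when the errors happen to be i.i.d.\ Gaussian. Two analysts with the same data and independent seeds miss $\theta(f)$ independently in the limit. An analyst who tries $N$ seeds can reject a true null with limiting probability $1-(1-\alpha)^N$. No averaging scheme can improve these figures and remain exact on $\cA_2$.

\subsection{Higher cumulants do not help}

Let $\gamma$ be the standard Gaussian law on $\R^T$. Let $\mathcal M_k$ be the set of laws on $\R^T$ whose mixed moments of order at most $k$ equal those of $\gamma$.

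\begin{proposition}\label{prop:k}
For all $T,k\ge1$ and every Borel set $A\subset\R^T$,
\[
\sup_{P\in\mathcal M_k}P(A)-\inf_{P\in\mathcal M_k}P(A)\ge\frac{2\gamma(A)(1-\gamma(A))}{k+1}.
\]
Consequently, for every $\alpha\in(0,1)$ and $k\ge2$, no non-randomized interval is exact on $\cA_k$.
\end{proposition}

The proof combines two known devices: duality for moment problems \citep{Isii}, and the rotation argument by which \citet{DKPZ} bound the error of polynomial approximation under $\gamma$ from below. We do not claim that the order $1/k$ is optimal. What matters here is that the bound does not depend on $T$.

\section{A Zero--One Law for Stationary White Noise}\label{sec3}

The unfavourable laws of Section \ref{sec2} are tailored to the position of each observation. Strict stationarity forbids this, and it also supplies a candidate seed, the position of the time origin. For example, a shift in time nearly rotates each Fourier coefficient of the errors. The phase of a coefficient is thus nearly uniform, unless the coefficient is close to zero. One may try to avoid that degeneracy by combining many frequencies. The next theorem shows that no continuous way of doing so succeeds.

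\begin{theorem}[Zero--one law]\label{th:01}
Let $\eta\in(0,1/2)$. For every $T\ge1$ and every open set $O\subset\R^T$ there is a strictly stationary sequence $(\eps_t)_{t\in\Z}$ with the following properties, where $\eps=(\eps_1,\dots,\eps_T)$.
\begin{itemize}
\item[\rm(i)] \textup{(\textbf{Bounded white noise})} $\E\eps_t=0$, $\E\eps_s\eps_t=\1[s=t]$ and $|\eps_t|\le\sqrt{20/\eta}$ for all $s,t\in\Z$.
\item[\rm(ii)] \textup{(\textbf{Non-degeneracy})} $\P(\|\eps\|^2<\eta T/40)\le C_\eta/T$, where $C_\eta$ depends only on $\eta$.
\item[\rm(iii)] \textup{(\textbf{Dichotomy})} Either $\P(\eps\in O)\le\eta$ or $\P(\eps\in O)\ge1-\eta$.
\end{itemize}
\end{theorem}

The samples on which a continuous interval misses its target form an open set. This gives the following corollary.

\begin{corollary}\label{cor:01}
For $\alpha\in(0,1)$, no continuous interval is exact on $\cS_2$. For $\alpha\in(0,1/2)$, no continuous interval is exact on $\cS_3$.
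\end{corollary}

\paragraph{Where topology enters.}
A periodic sequence read from a uniformly chosen starting point is strictly stationary. The standardized sequences with a large prime period $p$ form a sphere on which the shift acts freely. A Borsuk--Ulam theorem lets us impose almost $p$ shift-equivariant equations on this sphere. We spend most of them on forcing the windows of the sequence to one side of the boundary of $O$. The rest keep the sequence bounded, spread its energy evenly in time, and remove any prescribed small fraction of its frequencies. By convex duality, the last freedom lets us mix such sequences into a process with bounded spectrum. A rare sinusoid then makes the spectrum flat.

\begin{remark}[How large must the bound be?]\rm
The order $\eta^{-1/2}$ in (i) cannot be improved. Suppose that $\eps_1$ has mean zero and variance one, and that $|\eps_1|\le a$. Then $1\le a\E|\eps_1|=2a\E(\eps_1)_+\le2a^2\P(\eps_1>0)$, and the same holds for $-\eps_1$. For the half-space $O=\{e:e_1>0\}$, property (iii) thus requires $a\ge(2\eta)^{-1/2}$.
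\end{remark}

\begin{remark}[What if the interval is discontinuous?]\label{rem:disc}\rm
For any non-randomized interval, Theorem \ref{th:01} applies to the interior of the set of samples on which it misses. Under the resulting white noise, either the interval misses with probability at least $1-\eta$, or with probability at least $1-\eta$ an arbitrarily small change of the data makes it cover. We do not know whether a discontinuous non-randomized interval can be exact on $\cS_2$ or $\cS_3$.
\end{remark}

\section{Deterministic Validity Recovery under Four Cumulants}\label{sec4}

\subsection{Observations and motivations}

\paragraph{Observation 1: the full sample need not be asymptotically normal.}
For every $N$, \citet{BP} construct a bounded, strictly stationary, $N$-tuplewise independent sequence whose normalized partial sums have no Gaussian limit along any subsequence. For $N\ge4$ it lies in $\cS_4$. Correct studentization is therefore not enough on this class.

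\paragraph{Observation 2: regular thinning fails.}
One could keep every $l_T$-th observation, for integers $l_T\to\infty$. However, if the $\xi_t$ are i.i.d.\ standard normal, the array $\eps_t=(\xi_t+\xi_{t-l_T})/\sqrt2$ lies in every $\cS_k$. The retained errors then have long-run variance $2$ and marginal variance $1$. A good subsample must not favour any lag.

\paragraph{Observation 3: one time shift contains many independent shifts.}
Under stationarity we may move the subsample by a random amount $\tau$ without changing the law of the retained errors. The multiples of a prime $q$ then move to the residue class of $\tau$ modulo $q$. By the Chinese remainder theorem, these residues are nearly independent for different primes. Hence the sums of the errors along the multiples of different primes behave like independent variables, however the errors depend on each other. The shift is a device of the proof, and the analyst never draws it.

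\subsection{Thinning along primes}

Fix any sequence $l_T\to\infty$ with $l_T\le\log T$. The procedure has two steps.

\paragraph{Step 1. Subsample selection.}
Take the primes larger than $(\log T)^3$ in increasing order, and stop as soon as their reciprocals sum to at least $1/l_T$. Call this set $\cQ$, and put
\[
\lambda=\sum_{q\in\cQ}\frac1q,\qquad \cI=\{t\in\Z\setminus\{0\}:\ q\text{ divides }t\text{ for some }q\in\cQ\}.
\]
Then $\lambda l_T\to1$, and $\cI$ retains a fraction of about $\lambda$ of the observations.

\paragraph{Step 2. Interval construction.}
Let $K$ be a symmetric Lipschitz density on $[-1,1]$. Put $n=\lfloor T^{2S/(2S+1)}\rfloor$ and $\cI_n=\cI\cap[-n,n]$. On each side of the cutoff, fit a polynomial of degree $S$ to $\{Y_t:t\in\cI_n\}$ by least squares with weights $K(t/n)$. The fits are well defined for all large $T$. Let $\tilde\theta=\sum_{t\in\cI_n}\ell_tY_t$ be the right intercept minus the left intercept, and let $\tilde\sigma^2$ be the mean squared residual over $\cI_n$. Report
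\begin{equation}\label{eq:thin}
\CI^{\rm thin}_T=\big[\tilde\theta\pm z_{1-\alpha/2}\,\tilde\sigma\|\ell\|\big].
\end{equation}
This is the usual interval for independent homoskedastic errors. It is continuous, since $\tilde\theta$ is linear in $Y$ and $\tilde\sigma$ is a seminorm of $Y$. Its validity comes from the following theorem.

\begin{theorem}[Central limit theorem along multiples of primes]\label{th:clt}
Let $n=n_T$ be any integers with $T^a\le n\le T/4$ for some $a>0$ and all large $T$. Let $g:\R\to\R$ have bounded variation and vanish outside $[-1,1]$. Then, for every array in $\cS_4$,
\[
\frac1{\sqrt{\lambda n}}\sum_{t\in\cI}g(t/n)\,\eps_t\ \Rightarrow\ N\Big(0,\ \sigma^2\!\int g^2\Big).
\]
\end{theorem}

No mixing or ergodicity is assumed, and the set $\cI$ is the same for all arrays. The limit involves the marginal variance $\sigma^2$ and no long-run variance.

\begin{theorem}[Deterministic validity recovery]\label{th:rd}
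For every $\alpha\in(0,1)$, every array in $\cS_4$ and every sequence $f=f_T\in\cF$, the following hold.
\begin{itemize}
\item[\rm(i)] \textup{(\textbf{Exact coverage})} $(\tilde\theta-\theta(f))/(\tilde\sigma\|\ell\|)\Rightarrow N(0,1)$. Hence $\CI_T^{\rm thin}$ is exact on $\cS_4$.
\item[\rm(ii)] \textup{(\textbf{Length})} The radius of $\CI_T^{\rm thin}$ equals
\[
z_{1-\alpha/2}\,\sigma\,C_{K,S}\,\sqrt{l_T}\;T^{-S/(2S+1)}\,(1+o_\P(1)),
\]
where $C_{K,S}>0$ depends only on $K$ and $S$.
\end{itemize}
\end{theorem}

Combining Theorem \ref{th:rd} with Corollary \ref{cor:01} locates the threshold.

\begin{corollary}[Fourth-order threshold]
Let $\alpha\in(0,1/2)$ and $k\ge2$. A continuous interval that is exact on $\cS_k$ exists if and only if $k\ge4$.
\end{corollary}

\begin{remark}[Why not fix the seed?]\rm
Freezing $Z$ at a value $z$ makes \eqref{eq:yuan} non-randomized. Its coverage then tends to one if $|z|<z_{1-\alpha/2}$, and to zero if $|z|>z_{1-\alpha/2}$. By contrast, \eqref{eq:thin} is exact even for arrays chosen with full knowledge of $\cI$.
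\end{remark}

\begin{remark}[What does derandomization cost?]\rm
It costs nothing in rate. The radius has the same order as in \eqref{eq:yuan}, and $l_T$ may again diverge arbitrarily slowly. The cost lies in the assumptions. Proposition \ref{prop:k} shows that strict stationarity cannot be dropped, and Corollary \ref{cor:01} shows the same for the fourth cumulants. Our statements are asymptotic. The threshold $(\log T)^3$ is chosen to keep the proof short, and we make no claim about moderate sample sizes.
\end{remark}

\subsection{Comparison with other work}

\paragraph{Impossibility results.}
\citet{Potscher}, \citet{Muller} and \citet[Section 2.2]{Yuan} show in different ways that a long-run variance cannot be learned reliably. Our obstruction is of another kind, since all our counterexamples are uncorrelated. \citet{Herrndorf}, \citet{Janson} and \citet{BP} construct stationary white noises for which one statistic, the sample mean, is not asymptotically normal. Theorem \ref{th:01} applies to every continuous statistic and every critical value, although its process depends on $T$.

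Three analogies should be credited. \citet{Linnik} showed that regular similar tests do not exist in the Behrens--Fisher problem. \citet{SV} showed that a fair bit cannot be extracted deterministically from certain weak sources. \citet{TTY} and \citet{Shi} used the $\Z_p$-index of periodic points to obstruct the marker property of dynamical systems, which suggested our use of periodic sequences.

\paragraph{Central limit theorems along subsamples.}
\citet{BG04,BG07} prove central limit theorems along randomly selected subsequences of uncorrelated variables, without stationarity. There the good subsequences depend on the law of the process. Likewise, the exceptional frequencies in the central limit theorem of \citet{PW} for Fourier transforms depend on the process. An analyst who does not know the law must therefore randomize, as in \citet{Song} and \citet{Leung}. Theorem \ref{th:clt} reverses the order of the quantifiers, since one explicit subsample serves every law. Its last step is the moment proof of the theorem of \citet{EK} given by \citet{Billingsley}.

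\section{Conclusions}

Under summable covariances alone, every exact interval has to leave its coverage event to an external seed. Summability of further cumulants does not remove the need for a seed, and for continuous intervals neither does strict stationarity. Together the two assumptions do remove it, and four cumulants are exactly what is needed. Dependence can then be ignored after a deterministic thinning of the sample. The one case left open is that of discontinuous intervals on $\cS_2$ and $\cS_3$ (Remark \ref{rem:disc}).

\begin{thebibliography}{99}\small
\bibitem[Andrews(1991)]{Andrews} Andrews, D.~W.~K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59, 817--858.
\bibitem[Armstrong and Koles\'ar(2020)]{AK} Armstrong, T.~B., \& Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics}, 11, 1--39.
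\bibitem[Billingsley(1969)]{Billingsley} Billingsley, P. (1969). On the central limit theorem for the prime divisor function. \emph{American Mathematical Monthly}, 76, 132--139.
\bibitem[Bobkov and G\"otze(2004)]{BG04} Bobkov, S.~G., \& G\"otze, F. (2004). On the central limit theorem along subsequences of noncorrelated observations. \emph{Theory of Probability and Its Applications}, 48, 604--621.
\bibitem[Bobkov and G\"otze(2007)]{BG07} Bobkov, S.~G., \& G\"otze, F. (2007). Concentration inequalities and limit theorems for randomized sums. \emph{Probability Theory and Related Fields}, 137, 49--81.
\bibitem[Bradley and Pruss(2009)]{BP} Bradley, R.~C., \& Pruss, A.~R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Processes and their Applications}, 119, 3300--3318.
\bibitem[Calonico et al.(2014)]{CCT} Calonico, S., Cattaneo, M.~D., \& Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica}, 82, 2295--2326.
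\bibitem[Diakonikolas et al.(2021)]{DKPZ} Diakonikolas, I., Kane, D.~M., Pittas, T., \& Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{Proceedings of the 34th Conference on Learning Theory}.
\bibitem[Dold(1983)]{Dold} Dold, A. (1983). Simple proofs of some Borsuk--Ulam results. \emph{Contemporary Mathematics}, 19, 65--69.
\bibitem[Erd\H{o}s and Kac(1940)]{EK} Erd\H{o}s, P., \& Kac, M. (1940). The Gaussian law of errors in the theory of additive number theoretic functions. \emph{American Journal of Mathematics}, 62, 738--742.
\bibitem[Hamadou et al.(2026)]{HLMH} Hamadou, M.-A., Longla, M., Muia, M.~N., \& Hasan, M. (2026). Random weighting inference for linear regression under serial dependence of unknown form. arXiv:2605.20634.
\bibitem[Hausman and Rapson(2018)]{HR} Hausman, C., \& Rapson, D.~S. (2018). Regression discontinuity in time: Considerations for empirical applications. \emph{Annual Review of Resource Economics}, 10, 533--552.
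\bibitem[Herrndorf(1983)]{Herrndorf} Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Annals of Probability}, 11, 809--813.
\bibitem[Isii(1962)]{Isii} Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. \emph{Annals of the Institute of Statistical Mathematics}, 14, 185--197.
\bibitem[Janson(1988)]{Janson} Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics}, 23, 439--448.
\bibitem[Leung(2022)]{Leung} Leung, M.~P. (2022). Dependence-robust inference using resampled statistics. \emph{Journal of Applied Econometrics}, 37, 270--285. arXiv:2002.02097.
\bibitem[Linnik(1968)]{Linnik} Linnik, Yu.~V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\bibitem[Matou\v{s}ek(2003)]{Matousek} Matou\v{s}ek, J. (2003). \emph{Using the Borsuk--Ulam Theorem}. Springer.
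\bibitem[M\"uller(2007)]{Muller} M\"uller, U.~K. (2007). A theory of robust long-run variance estimation. \emph{Journal of Econometrics}, 141, 1331--1352.
\bibitem[Noack et al.(2026)]{NOR} Noack, C., Olma, T., \& Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.
\bibitem[Peligrad and Wu(2010)]{PW} Peligrad, M., \& Wu, W.~B. (2010). Central limit theorem for Fourier transforms of stationary processes. \emph{Annals of Probability}, 38, 2009--2022.
\bibitem[P\"otscher(2002)]{Potscher} P\"otscher, B.~M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica}, 70, 1035--1065.
\bibitem[Santha and Vazirani(1986)]{SV} Santha, M., \& Vazirani, U.~V. (1986). Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33, 75--87.
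\bibitem[Shi(2023)]{Shi} Shi, R. (2023). Finite mean dimension and marker property. \emph{Transactions of the American Mathematical Society}, 376.
\bibitem[Song(2016)]{Song} Song, K. (2016). Ordering-free inference from locally dependent data. arXiv:1604.00447.
\bibitem[Tsukamoto et al.(2022)]{TTY} Tsukamoto, M., Tsutaya, M., \& Yoshinaga, M. (2022). $G$-index, topological dynamics and the marker property. \emph{Israel Journal of Mathematics}, 251.
\bibitem[Yuan(2026)]{Yuan} Yuan, Z. (2026). Can we ignore data dependence in inference implementation? A positive answer for regression discontinuity designs. arXiv preprint, November 2026.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Results in Section \ref{sec2}}\label{appA}

\pf{the claim in Remark \ref{rem:yuan}}
Let $\mathbf L$ be the matrix of the local linear smoother, fitted separately on the two sides with a bandwidth $h$ such that $Th\to\infty$. Each row of $\mathbf L$ has $O(Th)$ non-zero entries of size $O(1/(Th))$, and so does the weight vector of the local linear jump estimator. Condition D2 asks for bounded absolute row sums of the covariance matrix, and for this estimator to have variance $O(1/(Th))$. Both follow from A2.

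Condition D3 asks that $T^{-1/2}\|(I-\mathbf L)Y\|$ exceed a positive constant with probability tending to one, uniformly in $f$. Write $(I-\mathbf L)Y=av+\eps-\mathbf L\eps$, with a deterministic scalar $a$ and a deterministic unit vector $v$. Projecting $av+\eps$ orthogonally to $v$ gives
\[
\|(I-\mathbf L)Y\|\ge\|\eps\|-|\langle v,\eps\rangle|-\|\mathbf L\eps\|.
\]
Since $\E\langle v,\eps\rangle^2\le B$ and $\E\|\mathbf L\eps\|^2=O(1/h)=o(T)$, the claim follows from A3.\done

\pf{Theorem \ref{th:seed}}
Fix an array in $\cA_2$. We may assume $c\le B/2$. Let $P$ be the law of row $T$, and let $\varphi:\R^T\to[0,1]$ be Borel, with mean $\bar\varphi$ and variance $V$ under $P$. We construct laws $P_\pm$ with mean zero and covariance $5BI$ such that
\begin{equation}\label{A:goal}
\E_{P_+}\varphi-\E_{P_-}\varphi\ge V,\qquad P_\pm(\|\eps\|^2<cT)\le2P(\|\eps\|^2<cT)+8/T .
\end{equation}
If $V=0$, take $P_\pm=N(0,5BI)$ and use $\P(\chi_T^2<T/2)\le8/T$. From now on $V>0$.

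\step{1}{Tilting}
Define the probability measures $dQ_\pm=\{1\pm(\varphi-\bar\varphi)\}\,dP$. Then $Q_\pm\le2P$ and $\E_{Q_\pm}\varphi=\bar\varphi\pm V$. The second-moment matrix $M_\pm$ of $Q_\pm$ satisfies $M_\pm\preceq2BI$. The mean of $Q_\pm$ is $\pm m$, where $m=\E_P[(\varphi-\bar\varphi)\eps]$. The Cauchy--Schwarz inequality, applied to $\langle m,v\rangle$ for unit vectors $v$, gives $\|m\|^2\le BV$.

\step{2}{Restoring two moments}
Put $w=V/2\le1/8$ and $\mu_\pm=\mp(1-w)m/w$, so that $w\|\mu_\pm\|^2\le2B$. Define $\Sigma_\pm$ by
\[
w\Sigma_\pm=5BI-(1-w)M_\pm-w\mu_\pm\mu_\pm^\top\succeq BI .
\]
Then $P_\pm=(1-w)Q_\pm+wN(\mu_\pm,\Sigma_\pm)$ has mean zero and covariance $5BI$, and
\[
\E_{P_+}\varphi-\E_{P_-}\varphi\ge2(1-w)V-w\ge V .
\]
A vector with law $N(\mu_\pm,\Sigma_\pm)$ is the sum of an $N(0,BI)$ vector and an independent vector. A non-central chi-square variable stochastically dominates the central one. So $N(\mu_\pm,\Sigma_\pm)$ gives the set $\{\|\eps\|^2<cT\}$ probability at most $\P(\chi_T^2<T/2)\le8/T$. This proves \eqref{A:goal}.

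\step{3}{Conclusion}
Take any sequence $f_T\in\cF$. Let $\varphi(e)$ be the probability, over the seed, that $\CI_T$ covers $\theta(f_T)$ when the regression function is $f_T$ and the error vector is $e$. By \eqref{A:goal}, the laws $P_+$ form an array in $\cA_2$ as $T$ varies, and so do the laws $P_-$. Exactness shows that $\E_{P_+}\varphi$, $\E_{P_-}\varphi$ and $\bar\varphi$ all tend to $1-\alpha$. Hence $V\to0$ and $\E_P\{\varphi-(1-\alpha)\}^2\to0$. Since the sequence $f_T$ was arbitrary, the convergence is uniform over $\cF$.\done

\pf{Proposition \ref{prop:k}}
Write $\overline p$ and $\underline p$ for the supremum and the infimum.

\step{1}{Duality}
Let $\mathbf m(x)$ be the vector of non-constant monomials of degree at most $k$, and let $\mu=\E_\gamma\mathbf m$. Consider the convex set of pairs $(\E_Q\mathbf m,s)$, where $Q$ has finite moments of order $k$ and $s\le Q(A)$. The point $(\mu,\overline p)$ is not interior to this set. So there is $(a,a_0)\ne0$ such that
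\[
\langle a,\E_Q\mathbf m\rangle+a_0s\le\langle a,\mu\rangle+a_0\overline p
\]
for all such pairs. Letting $s\to-\infty$ shows that $a_0\ge0$. If $a_0=0$, point masses $Q$ show that the polynomial $\langle a,\mathbf m\rangle$ never exceeds its Gaussian mean. It is then constant, so $a=0$, a contradiction. We may thus take $a_0=1$.

Point masses now show that $q_1=\overline p+\langle a,\mu-\mathbf m\rangle$ satisfies $q_1\ge\1_A$, and clearly $\E_\gamma q_1=\overline p$. In the same way there is a polynomial $q_0\ge\1_{A^c}$ of degree at most $k$ with $\E_\gamma q_0=1-\underline p$. The polynomial $q=q_0+q_1-1$ is non-negative and has Gaussian mean $\overline p-\underline p$. By continuity, $q\ge1$ on $\partial A$.

\step{2}{Rotation}
Let $G,G'$ be independent with law $\gamma$, and put $G_\vartheta=G\cos\vartheta+G'\sin\vartheta$. Each $G_\vartheta$ has law $\gamma$. With probability $2\gamma(A)(1-\gamma(A))$, exactly one of $G,G'$ lies in $A$, and then $G_{\vartheta_0}\in\partial A$ for some $\vartheta_0$. The function $\vartheta\mapsto q(G_\vartheta)$ is a non-negative trigonometric polynomial of degree at most $k$. On this event, therefore,
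\[
\frac1{2\pi}\int_0^{2\pi}q(G_\vartheta)\,d\vartheta=\frac1{k+1}\sum_{j=0}^kq\big(G_{\vartheta_0+2\pi j/(k+1)}\big)\ge\frac1{k+1}.
\]
Taking expectations proves the inequality.

\step{3}{Intervals}
The classes $\cA_k$ decrease in $k$, so we may assume $k\ge4$. An array whose rows have laws in $\mathcal M_k$ belongs to $\cA_k$. Indeed, its cumulants up to order $k$ are those of $\gamma$, and $\|\eps\|^2$ has mean $T$ and variance $2T$. Suppose that a non-randomized interval is exact on $\cA_k$. Take $f=0$ and $A=\{y:0\in\CI_T(y)\}$. Exactness forces $\gamma(A)$, $\overline p$ and $\underline p$ to tend to $1-\alpha$. This contradicts the inequality.\done

\section{Proof of Results in Section \ref{sec3}}\label{appB}

We use the following theorem of \citet{Dold}, in the form given by \citet[Theorem 6.2.6]{Matousek}.

\medskip\noindent\textbf{Dold's theorem.} \emph{Let $G$ be a non-trivial finite group. There is no continuous $G$-equivariant map from an $N$-connected $G$-space to a finite simplicial $G$-complex of dimension at most $N$ on which $G$ acts freely.}

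\pf{Theorem \ref{th:01}}
Put $\delta=\eta/10$, $\Lambda=2/\delta$ and $O'=\sqrt\Lambda\,O$. We construct a white noise of variance $\Lambda$ for the set $O'$, and divide it by $\sqrt\Lambda$ at the end. Fix a prime $p\ge T^2/\delta$, and put
\[
r=\lfloor\delta p\rfloor\ge1,\qquad m=p-2-7r .
\]
Then $1\le m<p-1$ and $m+1\ge(1-8\delta)p$.

For $x\in\R^{\Z_p}$, let $\hat x(j)=p^{-1/2}\sum_tx_te^{-2\pi ijt/p}$, and let $x^2$ be the coordinatewise square. Let $\pi(x)$ be the fraction of $\tau\in\Z_p$ for which the window $(x_{\tau+1},\dots,x_{\tau+T})$ lies in $O'$. Define
\begin{align*}
\mathbb S&=\Big\{x:\ \sum_tx_t=0,\ \sum_tx_t^2=p\Big\},\\
\mathbb X&=\big\{x\in\mathbb S:\ \max_tx_t^2\le1/\delta,\ \ \widehat{x^2}(j)=0\text{ for }1\le j\le r\big\},\\
\mathbb X_0&=\{x\in\mathbb X:\pi(x)=0\},\qquad \mathbb X_1=\{x\in\mathbb X:\pi(x)\ge1-8\delta\}.
\end{align*}
The set $\mathbb S$ is a sphere of dimension $p-2$, so it is $(p-3)$-connected. The group $\Z_p$ acts on it by cyclic shifts.

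\step{1}{Borsuk--Ulam}
\emph{For every $J\subset\Z_p\setminus\{0\}$ with $|J|\le2r$, there is $x\in\mathbb X_0\cup\mathbb X_1$ with $\hat x(j)=0$ for all $j\in J$.}

For $1\le a<p$ and $y\in\R^{\Z_p}$, let $y_{[a+1]}$ be the $(a+1)$-th largest coordinate of $y$, and put $\Theta_a(y)_t=(y_t-y_{[a+1]})_+$. The map $\Theta_a$ is continuous and commutes with shifts. It takes values in the cone $\mathcal C_a$ of non-negative vectors with at most $a$ non-zero coordinates. It vanishes exactly when $y$ attains its maximum at least $a+1$ times.

Let $u(x)_\tau$ be the minimum of $1$ and the distance from $(x_{\tau+1},\dots,x_{\tau+T})$ to the complement of $O'$. The map $u$ is continuous and commutes with shifts. Since $O'$ is open, $u(x)_\tau>0$ exactly when this window lies in $O'$. Define
\[
F(x)=\Big((\hat x(j))_{j\in J},\ (\widehat{x^2}(j))_{1\le j\le r},\ \Theta_r(x^2),\ \Theta_m(u(x))\Big)\in\mathbb C^{|J|+r}\times\mathcal C_r\times\mathcal C_m .
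\]
This map is continuous and equivariant, where the unit shift acts on a complex coordinate of frequency $j$ as multiplication by $e^{2\pi ij/p}$.

Each copy of $\mathbb C$ is the cone over the boundary of a regular $p$-gon. The action on this polygon is free, because $j\ne0$ and $p$ is prime. The set $\mathcal C_a$ is the cone over the $(a-1)$-skeleton of the simplex with vertex set $\Z_p$. The action on this skeleton is also free, because a non-trivial shift fixes only the barycentre of the simplex. The target of $F$ is thus the cone over the join of these complexes. The join is a free $\Z_p$-complex of dimension
\[
2(|J|+r)+r+m-1\le7r+m-1=p-3 .
\]
If $F$ had no zero on $\mathbb S$, radial projection would give an equivariant map from $\mathbb S$ to the join, contrary to Dold's theorem.

So $F(x)=0$ for some $x\in\mathbb S$. The maximum of $x^2$ is attained at least $r+1$ times, so it is at most $p/(r+1)\le1/\delta$. Hence $x\in\mathbb X$. The maximum of $u(x)$ is attained at least $m+1$ times. If it is zero, then $\pi(x)=0$. If it is positive, then $\pi(x)\ge(m+1)/p\ge1-8\delta$.

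\step{2}{A mixture with bounded spectrum}
\emph{For some $i\in\{0,1\}$ there is a random element $X$ of $\mathbb X_i$, taking finitely many values, with $s_j:=\E|\hat X(j)|^2\le\Lambda$ for all $j\in\Z_p$.}

Suppose not. Then, for each $i$, the convex hull of $\{(|\hat x(j)|^2)_j:x\in\mathbb X_i\}$ is disjoint from the convex set $\{y\in\R^{\Z_p}:\max_jy_j\le\Lambda\}$. A separating linear functional is bounded above on the latter set, so its coefficients are non-negative. After normalization we obtain a probability vector $\mu^i$ with
\begin{equation}\label{B:sep}
\sum_j\mu^i_j|\hat x(j)|^2\ge\Lambda\qquad\text{for all }x\in\mathbb X_i .
\end{equation}
If $\mathbb X_i$ is empty, any probability vector will do. Let $J_i$ index $r$ largest entries of $\mu^i$. Outside $J_i$ we have $\mu^i_j\le1/(r+1)\le1/(\delta p)$.

Apply Step 1 with $J=(J_0\cup J_1)\setminus\{0\}$. The resulting $x$ lies in some $\mathbb X_i$, and $\hat x$ vanishes on $J_i$ because also $\hat x(0)=0$. By Parseval's identity $\sum_j|\hat x(j)|^2=p$. So the left side of \eqref{B:sep} is at most $1/\delta<\Lambda$, a contradiction.

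\step{3}{A white block}
Let $\xi$ be $X$ shifted by an independent uniform element of $\Z_p$. Then $\E\xi_t=0$, $\sum_js_j=p$, and
\[
\E\xi_t\xi_{t'}=\frac1p\sum_js_j\cos\frac{2\pi j(t-t')}p .
\]
Let $\zeta_t=A\cos(2\pi\mathsf Jt/p+\Phi)$, where $\Phi$ is uniform on $[0,2\pi)$, $\mathsf J\in\Z_p$ is independent of $\Phi$, and
\[
\P(\mathsf J=j)=\frac{\Lambda-(1-\delta)s_j}{p(\Lambda-1+\delta)}\in\Big[0,\frac2p\Big],\qquad A^2=\frac{2(\Lambda-1+\delta)}\delta\in[2,\Lambda^2].
\]
Then $\E\zeta_t=0$ and $\E\zeta_t\zeta_{t'}=\frac12A^2\,\E\cos(2\pi\mathsf J(t-t')/p)$. Let the block $\beta$ equal $\xi$ with probability $1-\delta$ and $\zeta$ with probability $\delta$. Its law is invariant under cyclic shifts, its mean is zero, and $|\beta_t|\le\Lambda$. Moreover,
\[
\E\beta_t\beta_{t'}=\frac\Lambda p\sum_j\cos\frac{2\pi j(t-t')}p=\Lambda\1[t=t'] .
\]
The window $(\beta_1,\dots,\beta_T)$ lies in $O'$ with probability at most $\delta$ if $i=0$, and at least $1-9\delta$ if $i=1$.

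\step{4}{Energy of a window}
Put $D(j)=T^{-1}\sum_{t=1}^Te^{2\pi ijt/p}$. For $r<j<p-r$ we have
\[
|D(j)|\le\frac1{T\sin(\pi j/p)}\le\frac1{2T\delta}.
\]
Let $x\in\mathbb X$ and $y=x^2-1$. Then $\hat y(j)=0$ for $|j|\le r$, and $p^{-1}\sum_ty_t^2\le p^{-1}\sum_tx_t^4\le1/\delta$. By Parseval's identity,
\[
\frac1p\sum_\tau\Big(\frac1T\sum_{t=1}^Ty_{\tau+t}\Big)^2=\frac1p\sum_j|\hat y(j)|^2|D(j)|^2\le\frac1{4T^2\delta^3}.
\]
Hence $\P(\sum_{t=1}^T\xi_t^2<T/2)\le T^{-2}\delta^{-3}$.

For the sinusoid,
\[
\frac1T\sum_{t=1}^T\zeta_t^2=\frac{A^2}2\big\{1+\operatorname{Re}\big(e^{2i\Phi}D(2\mathsf J)\big)\big\}\ge1-|D(2\mathsf J)| .
\]
Since $p$ is odd and $T\le p$, we have $\E|D(2\mathsf J)|^2\le(2/p)\sum_j|D(j)|^2=2/T$. Hence $\P(\sum_{t=1}^T\zeta_t^2<T/2)\le8/T$.

\step{5}{A stationary sequence}
Concatenate independent copies of $(\beta_1,\dots,\beta_p)$ in both directions. Shift the result by an independent uniform element of $\{0,\dots,p-1\}$, and divide by $\sqrt\Lambda$. This gives a strictly stationary sequence $(\eps_t)_{t\in\Z}$. It satisfies (i) by Step 3, because different blocks are independent and centred, and $\sqrt\Lambda=\sqrt{20/\eta}$.

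The times $1,\dots,T$ fall in a single block with probability at least $1-T/p\ge1-\delta/T$. Given this event, $\sqrt\Lambda\,\eps$ has the law of $(\beta_1,\dots,\beta_T)$. Since $1/(2\Lambda)=\eta/40$, Step 4 gives (ii) with $C_\eta=\delta^{-3}+9$. By Step 3, either $\P(\eps\in O)\le2\delta$ or $\P(\eps\in O)\ge1-10\delta$. This gives (iii).\done

\pf{Corollary \ref{cor:01}}
Take $f=0$ and a continuous interval. The set $O_T=\{y:0\notin\CI_T(y)\}$ is open. Fix $\eta<\min(\alpha,1-\alpha)$ and apply Theorem \ref{th:01} to $O_T$ for each $T$. By (i) and (ii), the resulting rows form an array in $\cS_2$. By (iii), $\P(\eps\in O_T)$ does not tend to $\alpha$.

Now let $\alpha<1/2$ and fix $\eta<\min(\alpha,1-2\alpha)$. Apply Theorem \ref{th:01} to $O_T\cup(-O_T)$, and let $\varpi_T$ be the resulting probability of this set. Multiply the whole sequence by an independent fair sign. This preserves stationarity, (i) and (ii), and it makes all third cumulants vanish. The new array therefore lies in $\cS_3$. Under it, the probability of $O_T$ lies in $[\varpi_T/2,\varpi_T]$. So this probability is at most $\eta<\alpha$ or at least $(1-\eta)/2>\alpha$.\done

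\section{Proof of Results in Section \ref{sec4}}\label{appC}

Throughout, $T$ is large. Put $R=(\log T)^3$ and $d=|\cQ|$. By Mertens' theorem, the reciprocals of the primes in $(R,R^2]$ sum to $\log2+o(1)$. Therefore
\begin{equation}\label{C:primes}
\cQ\subset(R,R^2],\qquad d\le R^2,\qquad\frac1{l_T}\le\lambda\le\frac1{l_T}+\frac1R,\qquad\lambda R\ge(\log T)^2 .
\end{equation}
In particular $\lambda\to0$, while $d$, $R$ and $1/\lambda$ are bounded by powers of $\log T$.

We also need three moment bounds. Let $a\in\R^T$, and let $\mathbf M$ be a symmetric matrix supported on $J\times J$. For an array in $\cA_4$,
\begin{gather}
\E\langle a,\eps\rangle^2\le B\|a\|^2,\qquad\E\langle a,\eps\rangle^4\le(3B^2+B)\|a\|^4,\label{C:lin}\\
\Var(\eps^\top\mathbf M\eps)\le2B^2\sum_{s,t}\mathbf M_{st}^2+B|J|\max_{s,t}\mathbf M_{st}^2 .\label{C:quad}
\end{gather}
The first holds because the covariance matrix $\Sigma$ has operator norm at most $B$. For the second, A2 and the inequality $|a_sa_ta_ua_v|\le(a_s^4+a_t^4+a_u^4+a_v^4)/4$ bound the fourth cumulant of $\langle a,\eps\rangle$ by $B\sum_ta_t^4$. The third follows from the identity
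\[
\Var(\eps^\top\mathbf M\eps)=2\operatorname{tr}(\mathbf M\Sigma\mathbf M\Sigma)+\sum_{s,t,u,v}\mathbf M_{st}\mathbf M_{uv}\operatorname{cum}(\eps_s,\eps_t,\eps_u,\eps_v).
\]

\pf{Theorem \ref{th:clt}}
Write $g_t=g(t/n)$ and $v=\sigma^2\int g^2$. Constants hidden in $\lesssim$ depend only on $g$ and $B$.

\step{1}{Counting}
Let $\nu(t)$ be the number of $q\in\cQ$ that divide $t$, so that $\nu(0)=d$. For $t\ne0$ we have $(\nu(t)-\1_\cI(t))^2\le\nu(t)(\nu(t)-1)$. Hence
\begin{equation}\label{C:nu}
\sum_{|t|\le n}(\nu(t)-\1_\cI(t))^2\le d^2+\sum_{q\ne q'}2\Big\lfloor\frac n{qq'}\Big\rfloor\le d^2+2n\lambda^2=o(\lambda n).
\end{equation}
The differences $\nu(t)-\1_\cI(t)$ are non-negative integers, so the same bound holds without the squares.

Let $\psi$ have bounded variation and vanish outside $[-1,1]$. The sum of $\psi(t/n)$ over the multiples $t$ of $q$ differs from $(n/q)\int\psi$ by at most the total variation of $\psi$. Summing over $q\in\cQ$ and using \eqref{C:nu} gives
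\begin{equation}\label{C:riem}
\frac1{\lambda n}\sum_{t\in\cI}\psi(t/n)\to\int\psi .
\end{equation}

For $q\in\cQ$ and $a\in\Z$, define
\[
V_q(a)=\frac1{\sqrt{\lambda n}}\sum_t\Big(\1[t\equiv a\ (\mathrm{mod}\ q)]-\frac1q\Big)g_t\eps_t,
\]
and put
\[
W(a)=\sum_{q\in\cQ}V_q(a)=\frac1{\sqrt{\lambda n}}\sum_t(\nu(t-a)-\lambda)g_t\eps_t .
\]
Each $V_q$ has period $q$ and sums to zero over a period. By \eqref{C:lin} and \eqref{C:nu}, the statistic in the theorem differs from $W(0)$ by a term with second moment $\lesssim(d^2+n\lambda^2)/(\lambda n)\to0$. It thus suffices to show that $W(0)\Rightarrow N(0,v)$.

\step{2}{A random shift}
Let $L=\lfloor\sqrt n\rfloor$, so that $n+L<T/2$. For $1\le a\le L$, strict stationarity shows that $W(0)$ has the same law as
\[
W'(a)=\frac1{\sqrt{\lambda n}}\sum_t(\nu(t)-\lambda)g_t\eps_{t+a}=\frac1{\sqrt{\lambda n}}\sum_t(\nu(t-a)-\lambda)g_{t-a}\eps_t .
\]
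Bounded variation gives $\sum_t(g_t-g_{t-a})^2\lesssim a$. Since $|\nu-\lambda|\le d$, it follows from \eqref{C:lin} that
\[
\max_{1\le a\le L}\E\{W'(a)-W(a)\}^2\lesssim\frac{d^2L}{\lambda n}\to0 .
\]
Let $\tau$ be uniform on $\{1,\dots,L\}$ and independent of $\eps$. Then $W'(\tau)$ has the law of $W(0)$, so it suffices to show that $W(\tau)\Rightarrow N(0,v)$.

\step{3}{Conditional variance and Lyapunov sum}
For $j=2,4$ put
\[
\mathcal L_j=\sum_{q\in\cQ}\frac1q\sum_{a=1}^qV_q(a)^j .
\]
We claim that $\mathcal L_2\to v$ and $\mathcal L_4\to0$ in probability. Expanding the squares gives
\[
\mathcal L_2=\frac1n\sum_{s,t}H(s-t)g_sg_t\eps_s\eps_t,\qquad H(j)=\frac1\lambda\sum_{q\in\cQ}\frac1q\Big(\1[q\text{ divides }j]-\frac1q\Big).
\]
We have $1-1/R\le H(0)\le1$. An integer $j$ with $0<|j|\le T$ has at most $\log_2T$ prime factors. So, by \eqref{C:primes},
\[
|H(j)|\le\kappa:=\frac{\log_2T}{\lambda R}+\frac1R\to0\qquad\text{for }0<|j|\le T.
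\]
By A2, $\E\mathcal L_2=\sigma^2H(0)\,n^{-1}\sum_tg_t^2+O(\kappa)\to v$. By \eqref{C:quad}, $\Var(\mathcal L_2)\lesssim1/n+\kappa^2\to0$.

Next, since $q\le n$, the coefficient vector of $V_q(a)$ has squared norm $\lesssim1/(\lambda q)$. By \eqref{C:lin},
\[
\E\mathcal L_4\lesssim\sum_{q\in\cQ}\frac1{\lambda^2q^2}\le\frac1{\lambda R}\to0 .
\]

\step{4}{The limit for fixed errors}
In this step the error vectors are deterministic. They form any sequence along which $\mathcal L_2\to v$ and $\mathcal L_4\to0$. We show that $W(\tau)\Rightarrow N(0,v)$.

Let $A_q$, $q\in\cQ$, be independent and uniform on $\{1,\dots,q\}$. The variables $V_q(A_q)$ are independent and centred. Their variances sum to $\mathcal L_2$ and their fourth moments sum to $\mathcal L_4$. By Lyapunov's theorem, or trivially if $v=0$, we have $\sum_qV_q(A_q)\Rightarrow N(0,v)$.

Put $\bar V_q=V_q\1[|V_q|\le1]$ and $\bar Z=\sum_q\bar V_q(A_q)$. The truncation changes the sum with probability at most $\mathcal L_4$, so $\bar Z\Rightarrow N(0,v)$. Also $\sum_q|\E\bar V_q(A_q)|\le\mathcal L_4$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{\pm\bar Z}\le\exp(\mathcal L_4+\mathcal L_2)=O(1)$. Hence every moment of $\bar Z$ converges to the corresponding moment of $N(0,v)$.

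Fix $m\ge1$ and $q_1,\dots,q_m\in\cQ$, not necessarily distinct. The function $a\mapsto\prod_i\bar V_{q_i}(a)$ is bounded by $1$ in absolute value and has a period of at most $R^{2m}$. By the Chinese remainder theorem, its mean over a period is $\E\prod_i\bar V_{q_i}(A_{q_i})$. Its mean over $\{1,\dots,L\}$ differs from this by at most $2R^{2m}/L$. Summing over the $d^m$ tuples gives
\[
\Big|\E\Big(\sum_q\bar V_q(\tau)\Big)^m-\E\bar Z^m\Big|\le\frac{2d^mR^{2m}}L\to0 .
\]
By the method of moments, $\sum_q\bar V_q(\tau)\Rightarrow N(0,v)$. Finally, $\tau$ lies in a given residue class modulo $q$ with probability at most $1/q+1/L\le2/q$. So $W(\tau)$ differs from $\sum_q\bar V_q(\tau)$ with probability at most $2\mathcal L_4\to0$.

\step{5}{Conclusion}
By Step 3 there are numbers $\delta_T\to0$ such that the set $\mathcal G_T$ of error vectors with $|\mathcal L_2-v|+\mathcal L_4\le\delta_T$ has probability tending to one. Step 4 applies to every sequence of vectors chosen from these sets. Hence, for each real $z$,
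\[
\sup_{e\in\mathcal G_T}\big|\E\big[e^{izW(\tau)}\mid\eps=e\big]-e^{-vz^2/2}\big|\to0 .
\]
Integrating over $\eps$ gives $W(\tau)\Rightarrow N(0,v)$.\done

\pf{Theorem \ref{th:rd}}
The choice $n=\lfloor T^{2S/(2S+1)}\rfloor$ satisfies the condition of Theorem \ref{th:clt}. Put $b=n/T$, so that $b^S\le n^{-1/2}$. Let $\mathbf r(u)=(1,u,\dots,u^S)^\top$ and $\mathbf e_0=\mathbf r(0)$.

\step{1}{Weights}
By \eqref{C:riem}, $|\cI_n|/(\lambda n)\to2$ and
\[
\Gamma_{T,\pm}:=\frac1{\lambda n}\sum_{t\in\cI_n,\ \pm t>0}K(t/n)\,\mathbf r(t/n)\mathbf r(t/n)^\top\ \to\ \Gamma_\pm:=\int_{0<\pm u\le1}K(u)\,\mathbf r(u)\mathbf r(u)^\top du .
\]
The limits are positive definite, because $K$ is positive on an interval on each side of zero. For $t\in\cI_n$ the weights are $\ell_t=g_T(t/n)/(\lambda n)$, where
\[
g_T(u)=\pm\,\mathbf e_0^\top\Gamma_{T,\pm}^{-1}\mathbf r(u)K(u)\qquad\text{for }0<\pm u\le1,
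\]
and $g_T=0$ elsewhere. Define $g$ in the same way from $\Gamma_\pm$. Then $g$ has bounded variation and $g_T\to g$ uniformly. By \eqref{C:riem},
\begin{equation}\label{C:w}
\sum_t|\ell_t|=O(1),\qquad\lambda n\|\ell\|^2\to\int g^2=:C_{K,S}^2>0 .
\end{equation}

\step{2}{Bias}
Let $p_\pm$ be the Taylor polynomials of $f_\pm$ of degree $S$ at $\pm b$. For large $T$ and every $f\in\cF$, we have $|f_+-p_+|\le Mb^S$ on $(0,b]$ and $|f_--p_-|\le Mb^S$ on $[-b,0)$. These bounds pass to the one-sided limits at zero. The fits reproduce polynomials of degree $S$, so \eqref{C:w} gives
\[
\sqrt{\lambda n}\,\Big|\sum_t\ell_tf(t/T)-\theta(f)\Big|=O\big(\sqrt{\lambda n}\,b^S\big)=O(\sqrt\lambda)\to0 .
\]

\step{3}{Stochastic term}
We have $\sqrt{\lambda n}\sum_t\ell_t\eps_t=(\lambda n)^{-1/2}\sum_{t\in\cI}g_T(t/n)\eps_t$. By \eqref{C:lin}, replacing $g_T$ with $g$ changes this by a term whose second moment is at most $B\|g_T-g\|_\infty^2|\cI_n|/(\lambda n)\to0$. Theorem \ref{th:clt} and Step 2 now give
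\[
\sqrt{\lambda n}\,\big(\tilde\theta-\theta(f)\big)\Rightarrow N(0,\sigma^2C_{K,S}^2).
\]

\step{4}{Studentizer}
In the basis $\mathbf r(t/n)$, the coefficient vector of each fitted polynomial differs from that of $p_\pm(t/T)$ by
\[
\Gamma_{T,\pm}^{-1}\frac1{\lambda n}\sum_{t\in\cI_n,\ \pm t>0}K(t/n)\,\mathbf r(t/n)\{\eps_t+O(b^S)\}=O_\P\big((\lambda n)^{-1/2}+b^S\big).
\]
The residuals therefore equal $\eps_t+o_\P(1)$, uniformly over $t\in\cI_n$. By \eqref{C:quad}, $|\cI_n|^{-1}\sum_{t\in\cI_n}\eps_t^2\to\sigma^2$ in probability. Hence $\tilde\sigma\to\sigma$ in probability. Together with \eqref{C:w} and Step 3, this proves (i). Part (ii) follows from \eqref{C:w}, since $\lambda n\sim T^{2S/(2S+1)}/l_T$.\done

\end{document}
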